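\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\w{\mathbf{w}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\g{\mathbf{g}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\be{\mathbf{e}}
\def\bz{\mathbf{0}}
\def\one{\mathbf{1}}
\def\bl{\boldsymbol{\lambda}}
\def\B{\mathcal{B}}
\def\A{\mathcal{A}}
\def\Wh{\widehat{\mathcal{W}}}
\def\fb{\bar f}
\def\fh{\widehat f}
\def\wh{\widehat{\w}}
\def\wt{\widetilde{\w}}
\def\qh{\widehat q}
\newcommand{\dd}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title{Projecting onto Estimated Constraints:\\ Exact Rates without Uniform Convergence}
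\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider minimizing one stochastic convex objective while keeping several others below given thresholds. The simplest method estimates the feasible set from a first batch of samples and then runs projected stochastic gradient descent on the estimate. Its known analysis requires uniform convergence, which is false in high dimension. We determine what the method does without it. Under strict feasibility, its dimension-free rate after $T$ samples is $\Theta(T^{-1/4})$ for Lipschitz functions and $\Theta(T^{-1/3})$ when the constraints are smooth. When the \emph{objective} is smooth, the rate is the optimal $\Theta(T^{-1/2})$, even for nonsmooth constraints. A proximal step restores the optimal rate in every case, with high probability and with logarithmic dependence on the number of constraints. Uniform stability cannot give this rate. We obtain it from a new exponential inequality that requires only a one-sided form of stability.
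\end{abstract}

\section{Introduction}

A stochastic problem with several objectives is often solved by minimizing one of them subject to thresholds on the rest. The feasible set is then defined by expectations and is unknown. Mahdavi, Yang and Jin~\cite{myj} examined the obvious response: spend the first samples on estimating this set, and the remaining ones on stochastic gradient descent with projections onto the estimate. They analyzed this two-stage method under a uniform convergence assumption. They noted that the assumption is false for general convex Lipschitz functions, concluded that the method fails there, and developed a primal-dual method instead.

Without uniform convergence, the estimated set can contain points that badly violate the true constraints. This leaves a question open: \emph{does projected gradient descent ever reach those points?} The following two examples turn out to have different answers.

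\par\textbf{Recourse Budgets.} A planner minimizes a linear cost subject to budgets on the expected cost of later corrective actions. Each corrective cost is the value of a linear program with random data. Every convex piecewise linear function is such a value, so the constraints have no structure that would give uniform convergence independently of the dimension.

\par\textbf{Peak Load under Loss Constraints.} A designer minimizes the largest of finitely many known affine loads, subject to a bound on the expectation of one smooth loss. Here the objective is deterministic and the only random function is smooth.

\medskip
The first problem looks statistically harder. We show that the two-stage method solves it at the optimal rate, whereas on the second problem, with the usual step size, it can violate the constraint by a constant. The table lists the worst-case error, in objective value and constraint violation, of the best tuning of the method. Each entry has matching upper and lower bounds, and the upper bounds do not depend on the dimension.

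\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc}
 & smooth constraints & Lipschitz constraints\\ \hline
smooth objective, gradient step & $T^{-1/2}$ & $T^{-1/2}$\\
Lipschitz objective, subgradient step & $T^{-1/3}$ & $T^{-1/4}$\\
Lipschitz objective, proximal step & $T^{-1/2}$ & $T^{-1/2}$
\end{tabular}
\end{center}

With $m$ constraints and confidence $1-\delta$, the bound in the first and last rows is $O(\sqrt{\ln(m/\delta)/T})$. The main difficulty is that one sample is reused in every projection, and changing a single observation can move the output by $T^{-1/4}$. We show that this instability is controlled by a vector field built from the Lagrange multipliers of the projections. After subtracting that field, a one-sided stability condition holds, and we prove that such a condition suffices for exponential concentration.

We next place these results among earlier work. Methods that take one gradient step per sampled constraint attain the optimal rate $T^{-1/2}$~\cite{abrw} for an averaged solution~\cite{myj,ynw,lz}, and nearly optimal guarantees are now known without strict feasibility~\cite{yll}. These methods never form an estimated feasible set. The analyses of estimated feasible sets that we know rely on metric entropy or on special structure~\cite{wa,rt,ot}, and the entropy-free bounds of~\cite{lt} concern a known feasible set. Uniform stability~\cite{be,hrs} gives high-probability bounds~\cite{fv,bkz}, whose sharp form is due to Nguyen-Cung and Nguyen~\cite{nn}. They interpret an exponential moment as the expected number of fixed points of a random map on the cube. Lemma~\ref{lem:onesided} uses their idea, and replaces their bounded-difference hypothesis by a one-sided one. The term $\eta\sqrt T$ for nonsmooth gradient steps is known from~\cite{bfgt,akl}. Our lower bound adapts Feldman's functions~\cite{feldman} and the technique of recording the sample in the iterate and decoding it~\cite{ssk,livni,bl}. In those works the sample enters through the loss being minimized. In our construction it enters through one projection.

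\par\textbf{Outline.} Section~\ref{sec:prelim} describes the problem and the method. Section~\ref{sec:limits} explains why two standard arguments fall short. Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation} We write $[m]=\{1,\dots,m\}$ and $\B=\{\w\in\R^d:\|\w\|\le R\}$. Norms without a subscript are Euclidean. A function is $H$-smooth if its gradient is $H$-Lipschitz. For convex $f$, let $\prox_{\eta f}(\w)=\arg\min_{\y}\{\eta f(\y)+\frac12\|\y-\w\|^2\}$. We use the standard facts that this map is $1$-Lipschitz, and that so is $\w\mapsto\w-\eta\nabla f(\w)$ if $f$ is convex and $\beta$-smooth and $\eta\le2/\beta$. If $f$ is $L$-Lipschitz, both maps move every point by at most $\eta L$. The Hamming distance of $\sigma,\sigma'\in\{\pm1\}^n$ is $h(\sigma,\sigma')$.

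\paragraph{Statement of the Problem} We observe i.i.d.\ tuples $(f_t^0,f_t^1,\dots,f_t^m)$, $t\in[T]$, of convex functions on $\R^d$ with finite means $\fb_i=\E f_t^i$. We wish to approximate
\[
\w_*\in\arg\min\{\fb_0(\w):\w\in\B,\ \fb_i(\w)\le\gamma_i,\ i\in[m]\}.
\]
The \emph{error} of $\w$ is the larger of $\fb_0(\w)-\fb_0(\w_*)$ and $\max_i(\fb_i(\w)-\gamma_i)$. We work throughout under the following quantitative form of the assumptions in~\cite{myj}.

\begin{assumption}\label{ass}
All sampled functions are $L$-Lipschitz, and $|f_t^i|\le M$ on $\B$ for $i\in[m]$. There are $\rho>0$ and $\w^\circ\in\B$ with $\fb_i(\w^\circ)\le\gamma_i-\rho$ for all $i\in[m]$.
\end{assumption}

The point $\w^\circ$ need not be known. Algorithm~\ref{alg} with update (G) is the method of~\cite[Section~3.2]{myj}, started at the projection of the origin. Update (P) is its proximal variant. If $\Wh$ is empty, we set all iterates to $\bz$.

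\begin{algorithm}[t]
\caption{Two-Stage Optimization with Estimated Constraints}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{INPUT}: stage lengths $n+N=T$, step size $\eta>0$, threshold shift $\kappa\in\R$
\STATE Set $\fh_i=\frac1n\sum_{j=1}^nf_j^i$ and $\Wh=\{\w\in\B:\fh_i(\w)\le\gamma_i+\kappa,\ i\in[m]\}$
\STATE Let $\Pi$ be the Euclidean projection onto $\Wh$, and set $\w_1=\Pi(\bz)$
\FOR{$t=1,\dots,N$}
\STATE \textbf{(G)} $\w_{t+1}=\Pi(\w_t-\eta\g_t)$ with $\g_t\in\partial f^0_{n+t}(\w_t)$, \quad or \quad \textbf{(P)} $\w_{t+1}=\Pi\big(\prox_{\eta f^0_{n+t}}(\w_t)\big)$
\ENDFOR
\STATE Return $\wh=\frac1N\sum_{t=1}^N\w_t$
\end{algorithmic}
\end{algorithm}

Define $\gap(\w)=\max_{i\in[m]}|\fh_i(\w)-\fb_i(\w)|$. A point of $\Wh$ violates the true constraints by at most $\kappa+\gap(\w)$.

\section{Standard Arguments and Their Limitations}\label{sec:limits}

There are two familiar ways to bound the gap at the iterates. Neither gives the optimal rate.

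\subsection{Uniform Convergence}

A covering argument bounds $\sup_{\B}\gap$ by $\widetilde O(\sqrt{(d+\ln m)/n})$. Some dependence on $d$ is necessary~\cite{ssss}, and the supremum can remain constant until $n$ is of order $d$~\cite{feldman}. A dimension-free proof must therefore use the way in which the iterates are produced.

\subsection{Uniform Stability}

If replacing one observation changes every loss at the output by at most $\epsilon_0$, the generalization error is $O(\epsilon_0\ln(1/\delta)+M\sqrt{\ln(1/\delta)/n})$ with probability $1-\delta$~\cite{nn}. However, a projection is in general only $\frac12$-H\"older in the set onto which one projects~\cite{moreau}, and this affects Algorithm~\ref{alg} even for linear functions in the plane.

Take $R=1$, $n$ even, $N\ge2$ and $1\le\eta N\le n/2$, and put $c=(n\eta N)^{-1/2}$. For $\w=(x,s)$ and a uniform sign $z$, let
\[
f^0=s,\qquad f^1=z-s,\qquad f^2=-cx-s,\qquad f^3=x-2,\qquad\gamma_i=\kappa=0.
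\]
If the sampled signs sum to $0$, every iterate is $\bz$. If they sum to $-2$, the iterates slide along the line $s=-cx$. Each step increases $x$ by $\eta c/(1+c^2)$, and the first constraint stays inactive because $cx\le1/n$. One observation thus changes $f^3(\wh)$ by $\Omega(\sqrt{\eta N/n})$. This is of order $T^{-1/4}$ for $n=N$ and $\eta=T^{-1/2}$. Balancing it against the optimization error $1/(\eta N)$ gives at best $T^{-1/3}$.

\section{Exact Rates for the Two-Stage Method}\label{sec:main}

Our first result concerns any process that alternates fixed nonexpansive maps with projections onto $\Wh$. A \emph{chain with budget $D$} is a sequence
\[
\x_1=\Pi(\bz),\qquad\x_t=\Pi(\Phi_t(\x_{t-1})),\quad2\le t\le k,
\]
where the maps $\Phi_t:\B\to\R^d$ are deterministic, $\Phi_t$ is $1$-Lipschitz for $t<k$, the last map $\Phi_k$ is $2$-Lipschitz, and
\[
R+\sum_{t=2}^k\sup_{\x\in\B}\|\Phi_t(\x)-\x\|\le D.
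\]
The extra freedom in the last map will be used for smooth constraints. Let $\A$ be the event that $\fh_i(\w^\circ)\le\gamma_i+\kappa-\rho/2$ for all $i\in[m]$.

\begin{thm}\label{thm:chain}
There is a universal constant $C$ with the following property. For $p>0$, let
\begin{equation}\label{eq:eps}
\epsilon=C\left(M\sqrt{\frac pn}+\frac{L^2RD\,p}{\rho n}\right).
\end{equation}
Every chain with budget $D$ satisfies $\E[\one_\A\exp(2p\gap(\x_k)/\epsilon)]\le4me^p$. In particular, the probability that $\A$ holds and $\gap(\x_k)>\epsilon$ is at most $4me^{-p}$.
\end{thm}

The bound involves neither the dimension nor the number of projections. It gives all the upper bounds in the table.

\begin{thm}\label{thm:upper}
Let $\delta\in(0,1)$, $p=\ln(8m^2/\delta)$ and $\xi=M\sqrt{2p/n}$, and suppose that $\xi\le\rho/4$ and $\kappa\ge-\rho/4$. Let $\epsilon$ be given by \eqref{eq:eps} with $D=2R+\eta LN$. Define $\Gamma$ by any of the following cases that applies.
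\begin{itemize}
\item[(a)] $\Gamma=0$ for update (P), and for update (G) if every $f_t^0$ is $\beta$-smooth and $\eta\le2/\beta$.
\item[(b)] $\Gamma=H\eta^2L^2N$ for update (G) if $\fb_1,\dots,\fb_m$ are $H$-smooth, where $H\ge L/R$.
\item[(c)] $\Gamma=\eta L^2\sqrt N$ for update (G) in general.
\end{itemize}
Then, with probability at least $1-\delta$,
\begin{align}
\fb_0(\wh)-\fb_0(\w_*)&\le\frac{R^2}{2\eta N}+\eta L^2+4LR\sqrt{\frac{2p}N}+\frac{2LR(\xi-\kappa)_+}{\rho},\label{eq:opt}\\
\fb_i(\wh)-\gamma_i&\le\kappa+\epsilon+\Gamma,\qquad i\in[m].\label{eq:viol}
\end{align}
If $p=\ln(8m^2N/\delta)$ is used instead, then \eqref{eq:viol} also holds at all of $\w_1,\dots,\w_N$ simultaneously.
\end{thm}

\begin{remark}\label{rem:rates}
Take $n=N=T/2$ and $\kappa=0$, and regard $L,R,M,\rho,\beta,H$ as constants. In case (a), the choice $\eta\asymp(pT)^{-1/2}$ gives error $O(\sqrt{p/T})$. The dependence on $T$ is optimal among all algorithms, already for linear objectives on an interval, by the usual reduction from estimating the bias of a coin (see~\cite{abrw}). For fixed $m$ and $\delta$, the choice $\eta\asymp T^{-2/3}$ gives $O(T^{-1/3})$ in case (b), and $\eta\asymp T^{-3/4}$ gives $O(T^{-1/4})$ in case (c).
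\end{remark}

Both nonzero values of $\Gamma$ are necessary. Let $\mathcal C_1$ be the class of instances that satisfy Assumption~\ref{ass} with $m=R=1$, $L=M=2$ and $\rho=1/2$, and that have a deterministic objective. Let $\mathcal C_2\subset\mathcal C_1$ consist of those whose sampled constraints are $1$-smooth.

\begin{thm}\label{thm:lower}
Consider update (G), and let $\nu\in\{1,2\}$. For all $n\ge1$, $N\ge2$, $\eta>0$ and $|\kappa|\le1/4$, there is an instance in $\mathcal C_\nu$ of dimension $O(nN)$ on which, for every sample and every choice of subgradients,
\begin{equation}\label{eq:lower}
\fb_1(\wh)-\gamma_1\ge\kappa+\left(\frac{\min\{\eta\sqrt N,1\}}{32}\right)^{\nu}.
\end{equation}
Moreover, for every choice of $n+N=T$, $\eta$ and $\kappa$, the error is surely $\Omega(T^{-1/4})$ on some instance in $\mathcal C_1$, and surely $\Omega(T^{-1/3})$ on some instance in $\mathcal C_2$.
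\end{thm}

\subsection{Convergence Analysis}

We first prove the concentration inequality and a lemma on projections. We then prove Theorem~\ref{thm:chain} and deduce Theorem~\ref{thm:upper}.

\begin{lemma}[One-sided stability]\label{lem:onesided}
Let $A\subseteq\{\pm1\}^n$ and $b>0$, and let $\bu:A\to[-K,K]^n$ satisfy
\begin{equation}\label{eq:onesided}
\dd{\sigma-\sigma'}{\bu(\sigma)-\bu(\sigma')}\le b\,h(\sigma,\sigma')^2\qquad\text{for all }\sigma,\sigma'\in A.
\end{equation}
If $\sigma$ is uniform on $\{\pm1\}^n$ and $0<\theta\le1/(10b)$, then
\[
\E\left[\one_A(\sigma)\exp\left(\frac\theta n\dd{\sigma}{\bu(\sigma)}\right)\right]\le2\exp\left(\frac{\theta^2K^2}{2n}\right).
\]
\end{lemma}

The uniform stability condition $\|\bu(\sigma)-\bu(\sigma')\|_\infty\le\epsilon_0h(\sigma,\sigma')$ implies \eqref{eq:onesided} with $b=2\epsilon_0$. There is no converse: \eqref{eq:onesided} is preserved when any monotone field is subtracted from $\bu$, however large its jumps.

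\begin{proof}
Put $\bv=\theta\bu/n$, so that $\dd{\sigma-\sigma'}{\bv(\sigma)-\bv(\sigma')}\le h(\sigma,\sigma')^2/(10n)$. Let $\omega_1,\dots,\omega_n$ be independent with the symmetric law $\Pr(\omega_j>x)=1/(1+e^{2x})$. For each fixed $\sigma\in A$ define the margins
\[
\mu_j(\sigma)=\sigma_j\,(v_j(\sigma)+\omega_j),\qquad j\in[n].
\]
They are independent, and $\Pr(\mu_j(\sigma)>x)=1/(1+e^{2x-2\sigma_jv_j(\sigma)})$. Let $F_\sigma$ be the event that all the margins are positive. Since $\cosh x\le e^{x^2/2}$,
\begin{equation}\label{eq:fixed}
\Pr(F_\sigma)=\prod_{j=1}^n\frac{e^{\sigma_jv_j(\sigma)}}{2\cosh v_j(\sigma)}\ge2^{-n}\exp\left(\dd{\sigma}{\bv(\sigma)}-\frac{\theta^2K^2}{2n}\right).
\end{equation}
Given $F_\sigma$, the margins remain independent, and $\Pr(\mu_j(\sigma)\le x\mid F_\sigma)\le1-e^{-2x}\le2x$ for $x\ge0$. Let $E_\sigma\subseteq F_\sigma$ be the event that, for every $l\in[n]$, the $l$th smallest margin exceeds $l/(20n)$. A union bound gives
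\[
\Pr(E_\sigma^c\mid F_\sigma)\le\sum_{l=1}^n\binom nl\left(\frac l{10n}\right)^l\le\sum_{l\ge1}\left(\frac e{10}\right)^l<\frac12.
\]

The events $E_\sigma$, $\sigma\in A$, are disjoint. Indeed, suppose that $E_\sigma$ and $E_{\sigma'}$ both occur, and that $\sigma,\sigma'$ differ on a set $I$ of size $h\ge1$. For $j\in I$ the variable $\omega_j$ cancels in $\mu_j(\sigma)+\mu_j(\sigma')$, so
\[
\dd{\sigma-\sigma'}{\bv(\sigma)-\bv(\sigma')}=2\sum_{j\in I}\big(\mu_j(\sigma)+\mu_j(\sigma')\big)>4\sum_{l=1}^h\frac l{20n}>\frac{h^2}{10n},
\]
a contradiction. Hence $\sum_{\sigma\in A}\Pr(F_\sigma)\le2\sum_{\sigma\in A}\Pr(E_\sigma)\le2$, and summing \eqref{eq:fixed} over $A$ completes the proof.
\end{proof}

For a first-stage sample, write $G(\x)=(\fh_i(\x)-\gamma_i-\kappa)_{i\in[m]}$. Primes refer to a second sample.

\begin{lemma}\label{lem:proj}
For a sample in $\A$, one can assign to each projection $\x=\Pi(\y)$ a multiplier $\bl\in\R^m_+$ with $\|\bl\|_1\le4R\|\y-\x\|/\rho$, in such a way that any two such projections $\x=\Pi(\y)$ and $\x'=\Pi'(\y')$ satisfy
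\[
\|\x-\x'\|^2\le\|\y-\y'\|^2+2\dd{\bl}{(G-G')(\x')}-2\dd{\bl'}{(G-G')(\x)}.
\]
\end{lemma}

\begin{proof}
On $\A$ we have $G_i(\w^\circ)\le-\rho/2$ for all $i$. By Lagrangian duality under Slater's condition, there is $\bl\ge0$ such that $\dd{\bl}{G(\x)}=0$ and $\x$ minimizes $\frac12\|\w-\y\|^2+\dd{\bl}{G(\w)}$ over $\w\in\B$. First-order optimality and convexity of the $G_i$ give
\begin{equation}\label{eq:vi}
\dd{\y-\x}{\w-\x}\le\dd{\bl}{G(\w)},\qquad\w\in\B.
\end{equation}
Taking $\w=\w^\circ$ bounds $\|\bl\|_1$. Taking $\w=\x'$ and using $G'(\x')\le0$ gives $\dd{\y-\x}{\x'-\x}\le\dd{\bl}{(G-G')(\x')}$. Add the same inequality with the samples exchanged. The left sides sum to
\[
\|\x-\x'\|^2-\dd{\y-\y'}{\x-\x'}\ge\tfrac12\|\x-\x'\|^2-\tfrac12\|\y-\y'\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
\emph{Step 1: symmetrization.} Draw $2n$ independent tuples $f_{j,+},f_{j,-}$, $j\in[n]$, and an independent uniform $\sigma\in\{\pm1\}^n$. Use $S_\sigma=(f_{j,\sigma_j})_{j\in[n]}$ as the first-stage sample. Until Step~5 we fix the $2n$ tuples, and we let $A$ be the set of $\sigma$ for which $\A$ holds. Define $\phi_i:\B\to[-M,M]^n$ by
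\[
\phi_i(\x)=\tfrac12\big(f^i_{j,+}(\x)-f^i_{j,-}(\x)\big)_{j\in[n]}.
\]
Each coordinate of $\phi_i$ is $L$-Lipschitz. For the samples $S_\sigma$ and $S_{\sigma'}$,
\begin{equation}\label{eq:diff}
(G_i-G_i')(\x)=\tfrac1n\dd{\sigma-\sigma'}{\phi_i(\x)}.
\end{equation}

Let $r_t=\sup_\B\|\Phi_t(\x)-\x\|$ for $t\ge2$, and $r_1=D-\sum_{t\ge2}r_t\ge R$. Put $\pi_t=r_t/D$, so that $\sum_t\pi_t=1$, and put $\Lambda=4RD/\rho$. The $t$th projection moves its argument by at most $r_t$. For $t=1$ this holds because $\Wh\subseteq\B$, and for $t\ge2$ because $\x_{t-1}\in\Wh$. Its multiplier therefore satisfies $\|\bl_t\|_1\le\Lambda\pi_t$. For $\sigma\in A$ define
\[
\psi_t=\sum_{i=1}^m\lambda_{t,i}\,\phi_i(\x_t),\qquad Z_t=\max_{i\in[m]}\tfrac1n|\dd{\sigma}{\phi_i(\x_t)}|,\qquad\bar Z=\sum_{t=1}^k\pi_tZ_t.
\]
These are functions of $\sigma$, and
\begin{equation}\label{eq:psi}
\|\psi_t\|_\infty\le\Lambda\pi_tM,\qquad\tfrac1n|\dd{\sigma}{\psi_t}|\le\Lambda\pi_tZ_t.
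\end{equation}

\emph{Step 2: the distance between two chains.} Fix $\sigma,\sigma'\in A$, and let $h=h(\sigma,\sigma')$ and $\Delta_t=\|\x_t-\x_t'\|$. The function in \eqref{eq:diff} is $(2Lh/n)$-Lipschitz. In Lemma~\ref{lem:proj}, applied to the $t$th projection, we may thus exchange the two points at which $G-G'$ is evaluated, at a cost of at most $8Lh\Lambda\pi_t\Delta_t/n$. With
\[
e_t=\frac2n\dd{\sigma-\sigma'}{\psi_t-\psi_t'}+\frac{8Lh\Lambda}n\pi_t\Delta_t
\]
and $\Delta_0=0$, we obtain $\Delta_t^2\le\Delta_{t-1}^2+e_t$ for $t<k$, and $\Delta_k^2\le4\Delta_{k-1}^2+e_k$. Hence $\Delta_t^2\le\sum_sc_{ts}e_s$, where $c_{ts}\in\{0,1,4\}$ depends only on $t$, $s$ and $k$. Put $V_t=\sum_sc_{ts}\psi_s$ and $a=32L\Lambda/n$. Since $ah\Delta_s\le\frac12a^2h^2+\frac12\Delta_s^2$,
\[
\Delta_t^2\le\frac2n\dd{\sigma-\sigma'}{V_t-V_t'}+\frac12a^2h^2+\frac12\sum_s\pi_s\Delta_s^2.
\]
Averaging over $t$ with weights $\pi_t$ shows that the last term is at most $\frac2n\dd{\sigma-\sigma'}{\sum_s\pi_s(V_s-V_s')}+\frac12a^2h^2$. Therefore, with $Y_t=V_t+\sum_s\pi_sV_s$,
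\begin{equation}\label{eq:dist}
\Delta_t^2\le\frac2n\dd{\sigma-\sigma'}{Y_t-Y_t'}+a^2h^2.
\end{equation}
The vector $Y_t$ is a function of $\sigma$ alone. It is a combination of the $\psi_s$ with coefficients in $[0,8]$, so \eqref{eq:psi} gives
\begin{equation}\label{eq:Y}
\|Y_t\|_\infty\le8\Lambda M,\qquad\tfrac1n|\dd{\sigma}{Y_t}|\le8\Lambda\bar Z.
\end{equation}

\emph{Step 3: subtracting the unstable part.} For either sign, \eqref{eq:dist} and $2L/(na)=1/(16\Lambda)$ yield
\[
\pm\dd{\sigma-\sigma'}{\phi_i(\x_t)-\phi_i(\x_t')}\le2Lh\Delta_t\le Lah^2+\frac La\Delta_t^2\le2Lah^2+\frac{\dd{\sigma-\sigma'}{Y_t-Y_t'}}{16\Lambda}.
\]
Thus each field
\[
\bu_{t,i,\pm}=\pm\phi_i(\x_t)-\frac{Y_t}{16\Lambda}
\]
satisfies \eqref{eq:onesided} with $b=2La$, and by \eqref{eq:Y} we can take $K=3M/2$. Let $X_t=\max_{i,\pm}\frac1n\dd{\sigma}{\bu_{t,i,\pm}}$. Summing Lemma~\ref{lem:onesided} over the $2m$ fields gives, for $0<\theta\le1/(20La)$,
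\begin{equation}\label{eq:X}
\E_\sigma[\one_Ae^{\theta X_t}]\le B_\theta:=4m\exp\left(\frac{9\theta^2M^2}{8n}\right).
\end{equation}

\emph{Step 4: absorbing the correction.} By \eqref{eq:Y}, $Z_t\le X_t+\bar Z/2$ for every $t$. Averaging gives $\bar Z\le2\sum_t\pi_tX_t$, and so $Z_k\le X_k+\sum_t\pi_tX_t$. Hence $Z_k/2$ is at most a fixed convex combination of the $X_t$. Jensen's inequality and \eqref{eq:X} give $\E_\sigma[\one_Ae^{\theta Z_k/2}]\le B_\theta$.

\emph{Step 5: removing the second sample.} We now average over the $2n$ tuples as well. The sample $S_{-\sigma}$ is independent of $S_\sigma$, which determines $\A$ and $\x_k$. Let $W$ be the largest absolute difference, over $i\in[m]$, between $\fb_i(\x_k)$ and its empirical estimate on $S_{-\sigma}$. Hoeffding's lemma gives $\E[\one_\A e^{\theta W}]\le2m\exp(\theta^2M^2/(2n))\le B_\theta$. By \eqref{eq:diff} with $\sigma'=-\sigma$, we have $\gap(\x_k)\le2Z_k+W$, that is, $\gap(\x_k)/5\le\frac45(Z_k/2)+\frac15W$. By Jensen's inequality again,
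\[
\E[\one_\A\exp(\theta\gap(\x_k)/5)]\le B_\theta.
\]
Take $\theta=10p/\epsilon$. This is allowed if $\epsilon\ge200Lap=25600L^2RDp/(\rho n)$, and $B_\theta\le4me^p$ if $\epsilon\ge11M\sqrt{p/n}$. Both conditions hold with $C=25600$. The tail bound follows from Markov's inequality.
\end{proof}

Subgradient steps need not be nonexpansive. To treat them, we compare them with proximal steps on the same estimated set.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a fixed $\w\in\B$, Hoeffding's inequality shows that
\begin{equation}\label{eq:hoeff}
\fh_i(\w)\le\fb_i(\w)+\xi\quad\text{for all }i\in[m],
\end{equation}
except with probability $me^{-p}$. Taking $\w=\w^\circ$ gives $\Pr(\A^c)\le me^{-p}$.

\emph{The constraints.} Condition on the second-stage functions, which are independent of $\Wh$. We claim that on $\A$, for each $t\in[N]$,
\begin{equation}\label{eq:J}
\max_i\,(\fb_i(\w_t)-\gamma_i)\le\kappa+\Gamma+J_t,
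\end{equation}
where $J_t$ is the largest gap at the endpoints of at most $m$ chains with budget $D$.

In case (a), $\w_1,\dots,\w_t$ is itself such a chain, and $J_t=\gap(\w_t)$ works.

In the other cases, let $\wt_t$ be the iterates of (P) on the same data. They form a chain. Write $\y=\prox_{\eta f^0_{n+t}}(\wt_t)=\wt_t-\eta\widetilde\g$, where $\widetilde\g\in\partial f^0_{n+t}(\y)$. Expanding the square gives
\[
\|\w_t-\eta\g_t-\y\|^2=\|\w_t-\wt_t\|^2-2\eta\dd{\g_t-\widetilde\g}{\w_t-\y}+\eta^2(\|\g_t\|^2-\|\widetilde\g\|^2).
\]
The inner product is nonnegative by monotonicity of the subdifferential. Since $\Pi$ is nonexpansive and $\w_1=\wt_1$, induction gives
\begin{equation}\label{eq:shadow}
\|\w_t-\wt_t\|^2\le\eta^2L^2N.
\end{equation}
As $\fb_i$ is $L$-Lipschitz, this proves \eqref{eq:J} in case (c), with $J_t=\gap(\wt_t)$.

In case (b), we extend the chain by one step of gradient \emph{ascent} on a true constraint:
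\[
\x_{t,i}=\Pi\big(\wt_t+\nabla\fb_i(\wt_t)/H\big).
\]
The added map is deterministic and $2$-Lipschitz, and it moves points by at most $L/H\le R$. So the extended chain has budget $D$. The point $\x_{t,i}$ maximizes
\[
Q(\x)=\fb_i(\wt_t)+\dd{\nabla\fb_i(\wt_t)}{\x-\wt_t}-\tfrac H2\|\x-\wt_t\|^2
\]
over $\Wh$. Smoothness, the fact that $\w_t\in\Wh$ together with \eqref{eq:shadow}, and convexity give in turn
\[
\fb_i(\w_t)\le Q(\w_t)+H\|\w_t-\wt_t\|^2\le Q(\x_{t,i})+\Gamma\le\fb_i(\x_{t,i})+\Gamma.
\]
Since $\x_{t,i}\in\Wh$, this proves \eqref{eq:J} with $J_t=\max_i\gap(\x_{t,i})$.

Theorem~\ref{thm:chain} now gives $\E[\one_\A e^{2pJ_t/\epsilon}]\le4m^2e^p$. By Jensen's inequality the same bound holds for $\bar J=\frac1N\sum_tJ_t$, so $\Pr(\A,\ \bar J>\epsilon)\le4m^2e^{-p}$. Averaging \eqref{eq:J} and using convexity proves \eqref{eq:viol}. For the statement about all iterates, use $\Pr(\A,\ \max_tJ_t>\epsilon)\le4m^2Ne^{-p}$.

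\emph{The objective.} Let $\alpha=(\xi-\kappa)_+/\rho\le1/2$ and $\x=(1-\alpha)\w_*+\alpha\w^\circ$. Then $\fb_0(\x)\le\fb_0(\w_*)+2LR\alpha$ and $\fb_i(\x)\le\gamma_i-\alpha\rho$. By \eqref{eq:hoeff}, $\x\in\Wh$ except with probability $me^{-p}$.

Write $f=f^0_{n+t}$. Both updates project a point $\y=\w_t-\eta\g$ with $\|\g\|\le L$. For (G) we have $f(\w_t)-f(\x)\le\dd{\g}{\w_t-\x}$. For (P) we have $f(\w_t)-f(\x)\le\eta L^2+\dd{\g}{\y-\x}$. In both cases, if $\x\in\Wh$, expanding $\|\y-\x\|^2$ gives
\[
f^0_{n+t}(\w_t)-f^0_{n+t}(\x)\le\frac{\|\w_t-\x\|^2-\|\w_{t+1}-\x\|^2}{2\eta}+\eta L^2,
\]
and $\|\w_1-\x\|\le\|\x\|\le R$. The terms $(\fb_0-f^0_{n+t})(\w_t)-(\fb_0-f^0_{n+t})(\x)$ are martingale differences bounded by $4LR$. By Azuma's inequality, their average is at most $4LR\sqrt{2p/N}$ except with probability $e^{-p}$. Summing over $t$ and using convexity proves \eqref{eq:opt}.

The total failure probability is at most $(4m^2+2m+1)e^{-p}\le\delta$. For the statement about all iterates it is at most $(4m^2N+2m+1)e^{-p}\le\delta$.
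\end{proof}

\subsection{Lower Bounds}

In the construction below, the first projection writes the sample into the iterate. The objective reads it, and then leads the iterates in a direction that only the unobserved constraints penalize.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instance.} The constraint is indexed by $z$, uniform on $[2n]$. Let $\mathcal Q\subset\R^{2n}$ be the set of empirical distributions of $n$ points of $[2n]$, so that $|\mathcal Q|=\binom{3n-1}n\le8^n$. There are unit vectors $\mathbf a_q\in\R^{75n}$, $q\in\mathcal Q$, with $|\dd{\mathbf a_q}{\mathbf a_{q'}}|\le1/3$ for $q\ne q'$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail to have this property with probability at most $64^ne^{-75n/18}<1$. The unit vectors $\bu_q^\pm=(\pm\frac12,\frac{\sqrt3}2\mathbf a_q)$ then satisfy
\begin{equation}\label{eq:code}
\dd{\bu_q^-}{\bu_q^+}=\tfrac12,\qquad\dd{\bu_q^-}{\bu_{q'}^+}\le0\le\dd{\bu_q^+}{\bu_{q'}^+}\quad(q\ne q').
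\end{equation}
Let $\bv_q=(1,q)/\|(1,q)\|\in\R^{2n+1}$. These are distinct unit vectors, and $\|(1,q)\|\le\sqrt2$.

Write $\w=(\x,\y_1,\dots,\y_N)$ with $\x=(x_0,\dots,x_{2n})$ and $\y_j\in\R^{75n+1}$. Let $\be_0$ be the basis vector of the coordinate $x_0$. Put $\bar\y=N^{-1/2}\sum_j\y_j$, a $1$-Lipschitz linear function of $\w$. Define the cones
\[
K_z=\{\y:\dd{\bu_q^-}{\y}\le0\text{ for all }q\in\mathcal Q\text{ with }q_z=0\}.
\]
For $\nu=1$ let $\chi(s)=s$. For $\nu=2$ let $\chi(s)=s^2/2$ on $[0,1]$ and $\chi(s)=s-1/2$ for $s>1$. With $c=\min\{1,1/(2\eta\sqrt N)\}$, set
\begin{align*}
f^1(\w;z)&=\tfrac14-x_0-x_z+\chi(\dist(\bar\y,K_z)),\qquad\gamma_1=-\kappa,\\
f^0(\w)&=\max_{q\in\mathcal Q,\ j\in[N]}\left\{\zeta\dd{\bv_q-2\be_0}{\x}-\zeta^2j-c\dd{\bu_q^+}{\y_j}\right\}.
\end{align*}
Here $\zeta>0$ is sufficiently small in terms of $n$, $N$ and $\eta$. We impose only finitely many conditions on it.

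Both functions are convex and $2$-Lipschitz, and $|f^1|\le\frac14+\sqrt3\le2$ on $\B$. For $\nu=2$, the function $\chi(\dist(\cdot,K_z))$ is the Moreau envelope of $\dist(\cdot,K_z)$, so $f^1$ is $1$-smooth. At $\w^\circ=(\be_0,\bz)$ we have $f^1=-3/4\le\gamma_1-1/2$. So the instance belongs to $\mathcal C_\nu$.

\emph{The trajectory.} Let $\qh$ be the empirical distribution of the first-stage sample. The estimated constraint is $\fh_1\le0$. The function $\fh_1$ equals $\frac14-\dd{(1,\qh)}{\x}$ plus a nonnegative function of $\bar\y$ that vanishes at $\bz$. Hence $\w_1=(\tau\bv_{\qh},\bz)$ with $\tau=1/(4\|(1,\qh)\|)\in[\frac16,\frac14]$. We claim that for $t\in[N]$ the iterate $\w_t$ is given by
\begin{equation}\label{eq:traj}
\x=\tau\bv_{\qh}+(t-1)\eta\zeta(2\be_0-\bv_{\qh}),\qquad\y_j=c\eta\,\bu^+_{\qh}\ \ (j<t),\qquad\y_j=\bz\ \ (j\ge t).
\end{equation}
At this point the piece $(\qh,t)$ is the unique maximizer in $f^0$. It exceeds the piece $(\qh,j)$ by at least $\zeta^2$ if $j>t$, and by at least $c\eta-\zeta^2N$ if $j<t$. By \eqref{eq:code}, it exceeds each piece $(q,j)$ with $q\ne\qh$ by at least
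\[
\zeta\tau(1-\dd{\bv_q}{\bv_{\qh}})-\zeta^2N(6\eta+1).
\]
All these quantities are positive for small $\zeta$. So $f^0$ is differentiable at $\w_t$, and the gradient step produces the point \eqref{eq:traj} with $t+1$ in place of $t$.

This new point lies in $\Wh$, for three reasons. Its squared norm is at most $(\frac14+3N\eta\zeta)^2+\frac14\le1$. The affine part of $\fh_1$ equals $-t\eta\zeta(2-\|(1,\qh)\|)\le0$. Finally, $\bar\y$ is a nonnegative multiple of $\bu^+_{\qh}$, which by \eqref{eq:code} lies in $K_z$ for every observed $z$, because $q_z=0$ then forces $q\ne\qh$. The projection therefore does nothing, and \eqref{eq:traj} follows by induction.

\emph{The violation.} Let $s=\min\{\eta\sqrt N,1\}$, so that $c\eta\sqrt N\ge s/2$. At $\wh$ we have $\bar\y=\frac{c\eta(N-1)}{2\sqrt N}\bu^+_{\qh}$. At least half of the values of $z$ are unobserved, and for each of them
\[
\dist(\bar\y,K_z)\ge\dd{\bu^-_{\qh}}{\bar\y}=\frac{c\eta(N-1)}{4\sqrt N}\ge\frac s{16}.
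\]
At $\x=\tau\bv_{\qh}$, the mean of the affine part of $f^1$ is
\[
\frac14\left(1-\frac{1+1/(2n)}{1+\|\qh\|^2}\right),
\]
which is positive because $\|\qh\|^2\ge1/n$. For small $\zeta$ it remains nonnegative at $\wh$. Hence $\fb_1(\wh)\ge\frac12\chi(s/16)=(s/32)^\nu$, which is \eqref{eq:lower}.

\emph{Arbitrary tuning.} We add three deterministic instances on $[-1,1]$, each with $\gamma_1=0$.
\begin{itemize}
\item[(i)] Let $f^0(w)=w$ and $f^1\equiv-1$. Then $w_t\ge-\eta(t-1)$, so at least $\min\{N,1/(2\eta)\}$ iterates are $\frac12$-suboptimal. The error is at least $\frac14\min\{1,1/(\eta N)\}$. It equals $1$ if $N=1$ or $\kappa<-1$.
\item[(ii)] Let $f^0(w)=-w$ and $f^1(w)=w$. If $\kappa\ge-1$, the error is at least $-\kappa$.
\item[(iii)] Let $f^0\equiv0$ and $f^1(w)=\frac14-w$. If $\kappa>\frac14$, all iterates are $0$ and the error is $\frac14$.
\end{itemize}
We may thus assume that $N\ge2$ and $|\kappa|\le1/4$. By (ii) and \eqref{eq:lower}, some instance has error at least $\frac12(s/32)^\nu$. Use that instance if $\eta\sqrt N\ge N^{-1/(2\nu+2)}$, and use (i) otherwise. In both cases the error is $\Omega(N^{-\nu/(2\nu+2)})$, and $N\le T$.
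\end{proof}

\subsection{Implementation Issues}

The tunings in Remark~\ref{rem:rates} require neither $\rho$ nor a bound on the optimal dual variables, since the multipliers appear only in the analysis. If a valid margin $\rho$ is known, one can take $\kappa=-(\epsilon+\Gamma)$ as soon as $\epsilon+\Gamma\le\rho/4$. By Theorem~\ref{thm:upper}, the output then satisfies the true constraints exactly with probability $1-\delta$, and the rate for the objective is unchanged. With the larger value of $p$, every second-stage iterate is feasible as well.

Update (P) needs the proximal map of one sampled objective, with no constraints. This has a closed form for the hinge and absolute losses of a linear predictor. Our guarantees are statistical. The method still stores the first-stage constraints and computes exact projections, so a step is generally more expensive than a step of the primal-dual method of~\cite{myj}.

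\section{Conclusion and Open Questions}\label{sec:conclusion}

Projected stochastic gradient descent on an estimated feasible set does not need uniform convergence. Nonexpansive steps keep its iterates away from the badly estimated parts of the set for long enough to attain the optimal rate. Subgradient steps on a nonsmooth objective can reach those parts, and the rate then drops to exactly $T^{-1/4}$, or $T^{-1/3}$ for smooth constraints.

Three questions remain. We do not know the exact rates of the method without a fixed feasibility margin. Our lower bounds use dimension $O(T^2)$, and dimension $O(T)$ may suffice. Finally, our proof uses the independence of the two stages, so it does not cover the variant in~\cite{myj} that updates the estimated set after every sample.

\end{document}
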